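# Minimax-Optimal Model Selection for Off-Policy Evaluation via Joint Bellman Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy evaluation (OPE), one must choose among fitted $Q$-functions and occupancy ratios without observing either target. Van der Laan, Syrgkanis and Kallus (2026) select a ratio first and then use it to weight a tournament among $Q$-functions. With horizon $H=(1-\gamma)^{-1}$, their oracle inequality multiplies both the error of the best ratio and the sampling error by $H^{3/2}$. It also requires all ratio candidates to be bounded and within a constant factor of one another.

We propose *joint pairwise Bellman validation (J-PBV)*, a single tournament whose players are pairs consisting of a ratio and a $Q$-function. Its critics are the partial derivatives of one concave–convex function, and its scores are held-out averages. For $M$ ratios, $K$ value functions bounded by $B$, and rewards in $[-B/H,B]$, the selected $Q$-function has error of order at most
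$$
\sqrt H\left\{\epsilon_Q+B\epsilon_w+B\sqrt{\frac{\overline w\log(MK/\delta)}{ng_b}}\right\}
$$
under the target occupancy. Here $\epsilon_Q$ and $\epsilon_w$ are the errors of the best candidates, $g_b$ is the spectral gap of the validation chain, and $\overline w$ needs to bound only the best ratio. A lower bound for arbitrary estimators matches this rate in every parameter, up to a universal constant. For general subexponential rewards, one further term of order $H/\sqrt n$ appears, and it is also unavoidable. The same tournament attains the minimax Hellinger rate for ratio selection.

## 1 Introduction

### 1.1 Motivation

OPE uses logged transitions to assess a policy that did not generate them. Most estimators rely on the target $Q$-function $Q^\pi$, the discounted occupancy ratio $w^\pi$, or both. Different architectures and tuning parameters give different fits, and held-out data contain no labels with which to compare them.

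Van der Laan, Syrgkanis and Kallus (2026), henceforth LSK, address this problem with pairwise Bellman validation (PBV). Their adjoint selector, A-PBV, picks $\widehat w$ from $w_1,\ldots,w_M$. Their importance-weighted selector, IW-PBV, then uses $\widehat w$ to pick $\widehat Q$ from $Q_1,\ldots,Q_K$.

Let $d$ be the target occupancy and $\nu$ the offline distribution. Let $\epsilon_Q$ be the smallest $L^2(d)$ error among the $Q_i$, and $\epsilon_w$ the smallest Hellinger error among the $w_a$. Theorem 5.2 of LSK states that, with probability at least $1-\delta$,
$$
\operatorname{Hel}(\widehat w\nu,d)\lesssim H\left\{\epsilon_w+\sqrt{\frac{\log(48M/\delta)}{ng_b}}\right\},\tag{1}
$$
$$
\|\widehat Q-Q^\pi\|_{2,d}\lesssim \sqrt H\,\epsilon_Q+H\sqrt{\frac{\log(24MK/\delta)}{ng_b}}+H^{3/2}\left\{\epsilon_w+\sqrt{\frac{\log(48M/\delta)}{ng_b}}\right\}.\tag{2}
$$
The theorem assumes one-step coverage, $0<w_a\le\overline w$, and $w_a/w_b\le C_w$ for all $a,b$. Its constants depend on $\overline w$, $C_w$, and the scales of the rewards and candidates.

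This leaves two difficulties. The horizon factors of the two stages multiply. Moreover, one poor ratio candidate that is very large, or very close to zero, can make the constants arbitrarily large. We show that neither difficulty is intrinsic to the selection problem.

### 1.2 Contributions

We prove an oracle inequality for J-PBV (Theorem 5.1), a companion inequality for ratio selection (Theorem 5.2), and matching lower bounds (Theorem 5.3). The table compares the upper bounds. It treats envelopes as constants and omits logarithms.

| | $Q$-function error | Ratio error |
|---|---|---|
| LSK, Theorem 5.2 | $\sqrt H\epsilon_Q+H^{3/2}\epsilon_w+H^{3/2}/\sqrt{ng_b}$ | $H\epsilon_w+H/\sqrt{ng_b}$ |
| J-PBV, under the assumptions of LSK | $\sqrt H\epsilon_Q+\sqrt H\epsilon_w+\sqrt{H/(ng_b)}+H/\sqrt n$ | $\sqrt H\epsilon_w+\sqrt{H/(ng_b)}$ |
| J-PBV, rewards in $[-B/H,B]$ | $\sqrt H\epsilon_Q+\sqrt H\epsilon_w+\sqrt{H/(ng_b)}$ | $\sqrt H\epsilon_w+\sqrt{H/(ng_b)}$ |

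No power of $H$ in the last two rows can be lowered. For the last row, we also determine the optimal dependence on $B$, $\overline w$, $M$, $K$, $g_b$ and $\delta$.

The lower bounds show that each of the two stages, taken alone, must lose a factor $\sqrt H$. A library containing an $\epsilon$-accurate ratio identifies $w^\pi$ only to accuracy $\sqrt H\epsilon$. A single $\epsilon$-accurate ratio identifies $Q^\pi$ only to accuracy $B\sqrt H\epsilon$. Joint selection nevertheless pays this factor only once.

The assumptions are also weaker. We need neither $C_w$ nor absolute continuity. The $Q$-function bound involves the envelope of only one ratio candidate, and the others may vanish or be unbounded.

### 1.3 Related work

**Model selection for $Q$-functions and occupancy ratios.** Bellman tournaments go back to BVFT (Xie and Jiang, 2021), which needs strong coverage. LSTD-Tournament (Liu et al., 2025) instead needs well-conditioned pairwise matrices. The closest work is LSK. We take from it the validation model and the idea of building critics from pairs of candidates. Two steps in our proof of Lemma A.3, a Hellinger change of measure and a cross-moment bound, also come from LSK.

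**Estimation without Bellman completeness.** Minimax methods obtain function-estimation guarantees from rich or realizable critic classes (Uehara et al., 2021; Huang and Jiang, 2022). For convex classes of bounded log-ratios, van der Laan and Kallus (2026) prove a population KL approximation factor of order $H$ for fitted ratio iteration. This corresponds to $\sqrt H$ on the Hellinger scale. Theorem 5.2 needs neither convexity nor bounded log-ratios. Occupancy-weighted fitted $Q$-evaluation (van der Laan and Kallus, 2025) is a two-stage method for convex classes. Its bound has an approximation factor of order $H$ and depends on the error of the fitted weights.

**Lower bounds.** Optimal approximation factors for linear value classes are studied by Mou, Pananjady and Wainwright (2023) and Amortila, Jiang and Szepesvári (2023). The factor $\sqrt H$ on $\epsilon_Q$ is familiar from that setting. Our second hard family hides a labeling of the states, an idea used by Foster et al. (2022).

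**Techniques.** Minimizing the worst case of bounded antisymmetric tests is the principle of $\rho$-estimation (Baraud, Birgé and Sart, 2017), which descends from the robust tests of Le Cam and Birgé (see Birgé, 2006). Dirichlet forms appear in the analysis of temporal-difference (TD) learning by Ollivier (2018). Our basic identity is related to the monotonicity of saddle gradients (Rockafellar, 1970).

Saving a factor $\sqrt H$ through the total variance of the return follows Azar, Munos and Kappen (2013). Variance-sensitive Bellman tests have recently been used for policy learning as well (arXiv:2612.22753). Here the saving is built into the critics.

## 2 OPE setup

### 2.1 MDP and validation data

Let $X=(S,A)$ be a state–action pair in a standard Borel space, with reward $R$ and next state $S'$. Write $r(x)=\mathbb E[R\mid X=x]$. For a target policy $\pi$, let $X'=(S',A')$ with $A'\sim\pi(\cdot\mid S')$. Set $(\pi f)(S')=\mathbb E[f(X')\mid S']$ and $(P_\pi f)(x)=\mathbb E[f(X')\mid X=x]$. The discount factor is $\gamma\in[0,1)$, and
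$$
\beta:=1-\gamma,\qquad H:=1/\beta .
$$

The candidates are fitted on independent data and treated as fixed. The validation sample is $\{(X_t,R_t,S_t')\}_{t=1}^n$, where $(X_t)$ is a stationary Markov chain with marginal $\nu$ and transition operator $P_b$. Given all observations up to and including $X_t$, the pair $(R_t,S'_t)$ follows the MDP law at $X_t$. We write $\mathbb P_n$ for the validation average. We write $\mathbb P_n^0$ for the average over $n$ independent draws from the initial state–action law $d_0$, or for the exact $d_0$-expectation if it is available.

### 2.2 Bellman and adjoint Bellman equations

The function $Q^\pi=\sum_{t\ge0}\gamma^tP_\pi^tr$ and the probability measure $d=\beta\sum_{t\ge0}\gamma^td_0P_\pi^t$ satisfy
$$
Q^\pi=r+\gamma P_\pi Q^\pi,\qquad \mathbb E_d[f(X)]=\beta\,\mathbb E_{d_0}[f]+\gamma\,\mathbb E_d[f(X')]\tag{3}
$$
for all bounded $f$. The policy value is $V^\pi=\mathbb E_{d_0}Q^\pi$.

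For finite measures $\lambda_1,\lambda_2$ with densities $l_1,l_2$ relative to a common dominating measure, let $\operatorname{Hel}(\lambda_1,\lambda_2)^2=\int(\sqrt{l_1}-\sqrt{l_2})^2$. The error of a ratio candidate $w$ is $\operatorname{Hel}(w\nu,d)$. When $w^\pi=\mathrm dd/\mathrm d\nu$ exists, this equals $\|\sqrt w-\sqrt{w^\pi}\|_{2,\nu}$, the loss used by LSK.

## 3 Motivation and key ideas for joint validation

### 3.1 Existing validation criteria

Put $h_{ij}=Q_i-Q_j$ and $Q_0=0$. Given a weight $w$, the population version of IW-PBV minimizes, over $1\le i\le K$,
$$
\max_{0\le j\le K}\Big\{|\langle h_{ij},Q_i-r-\gamma P_\pi Q_i\rangle_{w\nu}|-\tfrac14|\langle h_{ij},(I-\gamma P_\pi)h_{ij}\rangle_{w\nu}|\Big\}.\tag{4}
$$
For general ratio libraries, improving the first stage cannot bring this criterion down to the rate $\sqrt H\epsilon_w$.

**Proposition 3.1 (Cost of selecting the ratio first).** *Let $\gamma\ge1/2$ and $0<\epsilon\le1/H$. Consider any rule that selects a ratio candidate without consulting the $Q$-candidates. There is an instance with $M=K=2$, zero rewards, $|Q_i|\le1$, $0\le w_a\le2$, $\epsilon_Q=0$ and $\epsilon_w=\epsilon$ on which, with probability at least $1/2$, minimizing (4) with the selected ratio gives $\|\widehat Q-Q^\pi\|_{2,d}\ge H\epsilon/4$.*

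The proof is in Appendix B.5. The selected ratio may put mass of order $H\epsilon^2$ on states that the target policy never visits. An accurate $Q$-function may have large Bellman residuals there.

### 3.2 Key ideas behind J-PBV

Consider two players $(p,U)$ and $(q,V)$, each consisting of a ratio and a $Q$-function. Put $h=U-V$. For a function $\phi$, write $\phi$ for $\phi(X)$ and $\phi'$ for $\phi(X')$, and define
$$
G(\phi):=\beta\phi^2+\gamma(\phi-\phi')^2 .
$$

The first idea is to weight the comparison by $m=pq/(p+q)$. This weight is smaller than both $p$ and $q$. An accurate player is therefore never judged on states that only its opponent considers important.

The second idea starts from the identity
$$
2h(h-\gamma h')=G(h)+(h^2-\gamma h'^2).
$$
Under exact occupancy weights, (3) shows that the last term has nonnegative mean. Under inexact weights, it may overwhelm $G(h)$. But this term is exactly what an adjoint Bellman moment with critic $h^2$ measures. By letting the ratio critic depend on the $Q$-candidates, we cancel it on every observed transition. Because $m$ is concave in $(p,q)$, the cancellation leaves a nonnegative remainder.

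The third idea is to replace $h^2$ by $h^2/\kappa(z)$, where $z=(U+V)/2$ and $\kappa$ is positive, increasing and strictly concave. This adds multiples of $h^2(z-z')^2$ and $h^2R$ to the separation between the players. These terms control the TD variance, so a noisy comparison also has a large signal.

All three ideas are contained in the function
$$
\Lambda(p,q,U,V)=\frac{pq}{p+q}\left\{1+\frac{(U-V)^2}{\kappa(z)}\right\}-\frac{p+q}{4}.
$$
We test the adjoint Bellman equation of the first player against $\partial_p\Lambda$, and its Bellman equation against $\partial_U\Lambda$.

## 4 Joint pairwise Bellman validation

Let $B$ bound the $Q$-candidates in absolute value. To compute the scores, divide these candidates and the rewards by $B$. Fix a curvature parameter $\eta\in\{0,1/20\}$. For players $\theta=(a,i)$ and $\tilde\theta=(b,j)$ in $[M]\times[K]$, define
$$
s=\frac{w_b}{w_a+w_b},\qquad z=\frac{Q_i+Q_j}{2},\qquad \kappa=1-\eta(2-z)^2,\qquad \tau=\frac{Q_i-Q_j}{\kappa},
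$$
with $s=1/2$ where $w_a=w_b=0$. The two critics are
$$
f=s^2(1+\kappa\tau^2)-\tfrac14,\qquad g=s\tau\{2-\eta(2-z)\tau\}.\tag{5}
$$
The moment of $\theta$ against $\tilde\theta$ is
$$
\begin{aligned}
\widehat{\mathcal M}_{\theta\tilde\theta}={}&\mathbb P_n\big[w_a(X)g(X)\{Q_i(X)-R-\gamma(\pi Q_i)(S')\}\big]\\
&-\mathbb P_n\big[w_a(X)\{f(X)-\gamma(\pi f)(S')\}\big]+\beta\,\mathbb P_n^0f .
\end{aligned}\tag{6}
$$
By (3), it has mean zero when $(w_a,Q_i)=(w^\pi,Q^\pi)$.

**Algorithm 1 (J-PBV).**

1. Compute $\widehat T_{\theta\tilde\theta}=\widehat{\mathcal M}_{\theta\tilde\theta}-\widehat{\mathcal M}_{\tilde\theta\theta}$ for all players $\theta,\tilde\theta$.
2. Let $\widehat\theta=(\widehat a,\widehat i)$ be the first minimizer of $\max_{\tilde\theta}\widehat T_{\theta\tilde\theta}$.
3. Return $\widehat Q=Q_{\widehat i}$ on its original scale.

To select a ratio, run the same algorithm with the single $Q$-candidate $0$ and return $\widehat w=w_{\widehat a}$. In this run $g=0$ and $f=s^2-1/4$, so rewards play no role.

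## 5 Finite-sample guarantees

### 5.1 Oracle inequalities

We impose two conditions throughout.

**(A1)** *Spectral gap.* For some $g_b\in(0,1]$, every mean-zero $\phi\in L^2(\nu)$ satisfies $\|P_b\phi\|_{2,\nu}\le(1-g_b)\|\phi\|_{2,\nu}$. If $P_b$ is self-adjoint, it suffices that $\langle\phi,P_b\phi\rangle_\nu\le(1-g_b)\|\phi\|_{2,\nu}^2$.

**(A2)** *Candidates.* The candidates are measurable, $|Q_i|\le B$, and each $w_a$ takes values in $[0,\infty)$.

For $Q$-function selection, we also assume that one of the following holds at every state–action pair.

**(R1)** *Rewards on the scale of the return.* $-B/H\le R\le B$. In this case set $\eta=1/20$ and $v=1$.

**(R2)** *Subexponential rewards.* $\mathbb E[e^{|R|/\sigma}\mid X]\le2$ for some $\sigma>0$. In this case set $\eta=0$ and $v=H$.

Condition (R1) covers the usual normalization $|R|\le R_{\max}$, $B=HR_{\max}$. It also covers sparse nonnegative rewards whose discounted sum is at most $B$.

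**Theorem 5.1 (J-PBV oracle guarantee).** *Assume (A1), (A2), and either (R1) or (R2). Let $\delta\in(0,1)$ and $W_a=\max\{1,\sup_xw_a(x)\}$. With probability at least $1-\delta$,*
$$
\begin{aligned}
\|\widehat Q-Q^\pi\|_{2,d}+\|\widehat Q-Q^\pi\|_{2,d_0}\le C\sqrt H\Bigg[&\min_{i}\|Q_i-Q^\pi\|_{2,d}\\
&+B\min_{a:\,W_a<\infty}\left\{\operatorname{Hel}(w_a\nu,d)+\sqrt{\frac{W_a\log(3MK/\delta)}{n}\Big(\frac1{g_b}+v\Big)}\right\}\Bigg].
\end{aligned}
$$
*The constant $C$ is universal under (R1) and depends only on $\sigma/B$ under (R2).*

The assumptions of LSK's Theorem 5.2 imply (A1), (A2) and (R2). Because their conditions include the zero comparator, they bound $|Q_i|$ and $|r|$ and make $R-r(X)$ subexponential. These conditions hold $\nu$-almost everywhere, and their coverage assumption makes the exceptional set irrelevant. Theorem 5.1 therefore implies (2) in its original setting, up to constants.

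Under (R1), we have $v\le1/g_b$, which gives the bound in the abstract. This improves on (2) even when $w^\pi$ is known, since the direct validation term falls from order $H$ to order $\sqrt H$.

Since $|\mathbb E_{d_0}\widehat Q-V^\pi|\le\|\widehat Q-Q^\pi\|_{2,d_0}$, the same bound holds for the plug-in value. The value bound of LSK has the additional factor $\|\mathrm dd_0/\mathrm dd\|_{2,d}$, which can be as large as $\sqrt H$.

The minimum over $a$ balances the accuracy of a ratio against its size. If truncated or tempered ratios are added to the library, the selector attains the best such balance without knowing $W_a$, $g_b$, $\sigma$ or $\delta$.

**Theorem 5.2 (Ratio selection).** *Assume (A1) and $0\le w_a\le\overline w$ for all $a$, where $\overline w\ge1$. There is a universal $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\operatorname{Hel}(\widehat w\nu,d)\le C\sqrt H\left\{\min_a\operatorname{Hel}(w_a\nu,d)+\sqrt{\frac{\overline w\log(3M/\delta)}{ng_b}}\right\}.
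$$

### 5.2 Matching lower bounds

Fix $\gamma\in[1/2,1)$, $B>0$, $\overline w\ge2$, $g_b\in(0,1]$, $\epsilon_Q,\epsilon_w\ge0$, and positive integers $n,M,K$. Let $\mathfrak C$ be the set of instances with the following properties.

- The MDP is finite, has one action, and has rewards in $[0,B/H]$.
- The validation process satisfies (A1).
- There are at most $K$ candidates $|Q_i|\le B$, and $\min_i\|Q_i-Q^\pi\|_{2,d}\le\epsilon_Q$.
- There are at most $M$ candidates $0\le w_a\le\overline w$, and $\min_a\operatorname{Hel}(w_a\nu,d)\le\epsilon_w$.

An *estimator* is any randomized function of the validation sample, the libraries, $\nu$, $d_0$ and the parameters above. It need not return a candidate.

**Theorem 5.3 (Minimax lower bounds).** *There is a universal $c>0$ such that the following hold for every $\delta\in(0,1/8]$.*

*(i) If $K\ge2$, then for every estimator $\widehat Q$ there is an instance in $\mathfrak C$ on which, with probability greater than $\delta$,*
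$$
\|\widehat Q-Q^\pi\|_{2,d}\ge c\min\left[B,\ \sqrt H\left\{\epsilon_Q+B\epsilon_w+B\sqrt{\frac{\overline w\log(MK/\delta)}{ng_b}}\right\}\right].
$$

*(ii) If $M\ge2$, then for every estimator $\widehat w\ge0$ there is an instance in $\mathfrak C$ on which, with probability greater than $\delta$,*
$$
\operatorname{Hel}(\widehat w\nu,d)\ge c\min\left[1,\ \sqrt H\left\{\epsilon_w+\sqrt{\frac{\overline w\log(M/\delta)}{ng_b}}\right\}\right].
$$

*(iii) If rewards in $[-B,B]$ are allowed, then (i) holds with $HB\sqrt{\overline w\log K/n}$ added to the second argument of the minimum.*

On $\mathfrak C$, the zero estimators have errors at most $B$ and $1$, respectively. Theorems 5.1–5.3 thus determine both minimax rates on $\mathfrak C$ up to universal constants.

With one exception, the hard instances also satisfy all the assumptions of LSK, with $C_w\le2$. The exception is the family that gives the $\log M$ term in (i). Hence the horizon exponents in the second row of the table are optimal within their setting as well.

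## 6 Discussion

Selecting the ratio and the $Q$-function together prevents their horizon factors from multiplying. It also protects the $Q$-function guarantee from poorly behaved ratio candidates. The cost is computational: J-PBV evaluates $(MK)^2$ scores, compared with about $M^2+K^2$ for the two-stage method. It also takes the envelope $B$ as an input. We have not optimized the constants or tested the method empirically.

Under (R2), the term of order $H/\sqrt n$ carries $\log(MK/\delta)$ in our upper bound and $\log K$ in our lower bound. We leave this gap open. Our results also do not replace the unweighted selector of LSK, which needs no accurate ratio when their coercivity condition holds.

## Appendix A. Proofs for J-PBV

Rescale so that $B=1$. The constant $C$ may change from line to line. It is universal under (R1) and depends only on $\sigma$ under (R2). In both cases $|r|\le C$, so $Q^\pi$ is bounded.

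Fix a player $\theta$ with functions $(p,U)$ and a finite number $W\ge\max\{1,\sup p\}$. Let $\tilde\theta$ be any opponent, with functions $(q,V)$. Use $s,z,\kappa,\tau,f,g$ from Section 4, and put
$$
h=U-V,\qquad u=s-\tfrac12,\qquad m=ps=q(1-s),\qquad\Psi=\kappa\tau^2 .
$$
Then $1/2\le\kappa\le1$, $|h|\le|\tau|\le4$, and $ps^2\le m\le p\le W$. A tilde denotes the same quantity with the players exchanged. The exchange sends $(s,\tau)$ to $(1-s,-\tau)$ and fixes $z,\kappa,\Psi$ and $m$. Primes always denote evaluation at $X'$.

Define
$$
\begin{aligned}
\mathsf Y&=p\{g\,(U-R-\gamma U')-(f-\gamma f')\},\\
\mathsf E&=\{p+\min(q,W)\}G(u)+\tfrac12mG(\tau)+\eta\, m\tau^2\{G(z)+R_+\},\\
\mathcal E(x)&=\mathbb E[\mathsf E\mid X=x],\qquad \mathcal E_0=\beta(2u^2+\tau^2/4),\qquad D=\mathbb E_\nu\mathcal E+\mathbb E_{d_0}\mathcal E_0 ,
\end{aligned}
$$
where $R_+=\max(R,0)$. Since $\eta=0$ under (R2), in both cases $0\le\mathsf E\le CW$. The transition summand of (6) is $\mathbb E[\mathsf Y\mid X,R,S']$. Convexity of the square gives
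$$
(\phi-\gamma\phi')^2=\{\beta\phi+\gamma(\phi-\phi')\}^2\le G(\phi).\tag{S1}
$$

### A.1 Pairwise score identities

**Lemma A.1 (Separation on every transition).** *We have $\mathsf Y+\tilde{\mathsf Y}\ge\mathsf E$ and $\beta(f+\tilde f)\ge\mathcal E_0$.*

*Proof.* By (5), the TD parts of $\mathsf Y$ and $\tilde{\mathsf Y}$ sum to
$$
m\{2\tau(h-\gamma h')-2\eta(2-z)\tau^2(z-R-\gamma z')\}.\tag{S2}
$$
For every real $t$,
$$
pt^2+q(1-t)^2=m+(p+q)(t-s)^2,\qquad m-\frac{p+q}4=-(p+q)u^2 .
$$
Taking $t=s$ and $t=s'$ shows that the adjoint parts sum to
$$
-m(\Psi-\gamma\Psi')+(p+q)\{\beta u^2+\gamma(1+\Psi')(u-u')^2\}.\tag{S3}
$$
Next, $\Psi=2\tau h-\kappa\tau^2$ and $\Psi'=2\tau h'-\kappa'\tau^2+\kappa'(\tau-\tau')^2$. Hence
$$
\Psi-\gamma\Psi'=2\tau(h-\gamma h')-\tau^2(\kappa-\gamma\kappa')-\gamma\kappa'(\tau-\tau')^2 .
$$
Expanding the definition of $\kappa$ gives
$$
\kappa-\gamma\kappa'-2\eta(2-z)(z-\gamma z')=\beta(1-4\eta)+\eta G(z).
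$$
Adding (S2) and (S3) and substituting the last two displays yields
$$
\begin{aligned}
\mathsf Y+\tilde{\mathsf Y}={}&(p+q)\{\beta u^2+\gamma(1+\Psi')(u-u')^2\}+\gamma m\kappa'(\tau-\tau')^2\\
&+m\tau^2\{\beta(1-4\eta)+\eta G(z)+2\eta(2-z)R\}.
\end{aligned}\tag{S4}
$$
Under (R1), we have $R\ge-\beta$ and $1\le2-z\le3$, so $2(2-z)R\ge R_+-6\beta$. Since $\eta=1/20$, the last brace in (S4) is at least $\beta/2+\eta\{G(z)+R_+\}$. The same is true under (R2), where $\eta=0$. The first claim now follows from $\Psi'\ge0$ and $\kappa'\ge1/2$.

For the second claim, $f+\tilde f=2u^2+(\tfrac12+2u^2)\Psi\ge2u^2+\tau^2/4$. $\square$

**Lemma A.2 (The separation controls the critics).** *We have*
$$
|f|+|g|\le C,\qquad p\{G(f)+G(g)\}\le C\,\mathsf E,\qquad\beta(f^2+g^2)\le C\mathcal E_0 .
$$
*Under (R1), also $pg^2(U-R-\gamma U')^2\le C\,\mathsf E$.*

*Proof.* Write $f=u(1+u)+s^2F_1(\tau,z)$ and $g=sF_2(\tau,z)$, where
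$$
F_1=\tau^2-\eta\tau^2(2-z)^2,\qquad F_2=2\tau-\eta\tau^2(2-z).
$$
On the rectangle $|\tau|\le4$, $|z|\le1$, both functions satisfy $|F_l|\le C|\tau|$, $|\partial_\tau F_l|\le C$ and $|\partial_zF_l|\le C\eta|\tau|$. Change $z$ to $z'$, then $\tau$ to $\tau'$, and finally $s$ to $s'$. For $\phi\in\{f,g\}$, this gives
$$
|\phi|\le C(|u|+s|\tau|),\qquad|\phi-\phi'|\le C\{\eta s|\tau||z-z'|+s|\tau-\tau'|+|u-u'|\}.
$$
Squaring and using $ps^2\le m$ and $\eta^2\le\eta$ proves the three displayed claims.

Now assume (R1). The function $U=z+\kappa\tau/2$ is Lipschitz in $(\tau,z)$ on the same rectangle, and $|U|\le1$. Also $R^2\le\beta+R_+$. By (S1),
$$
(U-R-\gamma U')^2\le2G(U)+2R^2\le C\{\beta+G(\tau)+G(z)+R_+\}.
$$
Multiply by $pg^2\le Cm\tau^2$. The last claim follows from $\beta\tau^2\le G(\tau)$, $\tau^2\le16$ and $\eta=1/20$. $\square$

### A.2 Population score bounds

Put
$$
\epsilon=\operatorname{Hel}(p\nu,d)+\|U-Q^\pi\|_{2,d},\qquad\mu=U-r-\gamma P_\pi U .
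$$
Note that $|\mu|\le C$.

**Lemma A.3 (Moment of an accurate player).** *We have $\|\mu\|_{2,p\nu}\le C\epsilon$ and*
$$
|\mathbb E_\nu\mathsf Y+\beta\,\mathbb E_{d_0}f|\le C(\epsilon\sqrt D+\epsilon^2).
$$

*Proof.* Suppose $\operatorname{Hel}(\lambda_1,\lambda_2)\le\epsilon$, and let $l_1,l_2$ be densities of these measures. With $\zeta=\sqrt{l_1}-\sqrt{l_2}$, we have $l_1-l_2=2\sqrt{l_2}\,\zeta+\zeta^2$. Cauchy–Schwarz and the triangle inequality give, for bounded $\phi$,
$$
\Big|\int\phi\,\mathrm d(\lambda_1-\lambda_2)\Big|\le2\epsilon\|\phi\|_{2,\lambda_2}+\epsilon^2\|\phi\|_\infty,\qquad\|\phi\|_{2,\lambda_1}\le\|\phi\|_{2,\lambda_2}+\epsilon\|\phi\|_\infty.\tag{S5}
$$
We apply (S5) to $p\nu$ and $d$, in either order.

Let $\Delta=U-Q^\pi$, so that $\mu=\Delta-\gamma P_\pi\Delta$. Jensen's inequality and (3) give $\|\gamma P_\pi\Delta\|_{2,d}\le\|\Delta\|_{2,d}$. Thus $\|\mu\|_{2,d}\le2\epsilon$, and (S5) proves the first claim.

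For $\phi\in\{f,g\}$, set $\Gamma_\phi(x)=\mathbb E[G(\phi)\mid X=x]^{1/2}$. By Lemma A.2,
$$
\Gamma_\phi\le C,\qquad\|\Gamma_\phi\|_{2,p\nu}\le C\sqrt D,\qquad\beta\,\mathbb E_{d_0}\phi^2\le CD .
$$
Applying (3) to $f$ gives
$$
\mathbb E_\nu\mathsf Y+\beta\,\mathbb E_{d_0}f=\mathbb E_d[g\mu]+\int g\mu\,\mathrm d(p\nu-d)-\int(f-\gamma P_\pi f)\,\mathrm d(p\nu-d).
$$
By (S5) with $\lambda_2=d$, the second term is at most $C\epsilon^2$ in absolute value. By (S1), $|f-\gamma P_\pi f|\le\Gamma_f$. Hence (S5) with $\lambda_2=p\nu$ bounds the third term by $C(\epsilon\sqrt D+\epsilon^2)$.

For the first term, applying (3) to $g\Delta$ gives
$$
\mathbb E_d[g\mu]=\beta\,\mathbb E_{d_0}[g\Delta]+\gamma\,\mathbb E_d[(g'-g)\Delta'].
$$
Also $\beta\,\mathbb E_{d_0}\Delta^2+\gamma\,\mathbb E_d\Delta'^2=\|\Delta\|_{2,d}^2$ by (3). Cauchy–Schwarz and (S5) therefore yield
$$
|\mathbb E_d[g\mu]|\le\{\beta\,\mathbb E_{d_0}g^2+\|\Gamma_g\|_{2,d}^2\}^{1/2}\|\Delta\|_{2,d}\le C(\sqrt D+\epsilon)\epsilon.\qquad\square
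$$

### A.3 Concentration of the scores

We use the following consequence of Theorems 1.1 and 1.2 of Jiang, Sun and Fan (2018). Under (A1), for bounded $F$ and $\ell>0$, with probability at least $1-e^{-\ell}$,
$$
\mathbb P_nF(X)-\mathbb E_\nu F\le2\|F\|_{2,\nu}\sqrt{\frac{\ell}{ng_b}}+20\|F\|_\infty\frac{\ell}{ng_b}.\tag{S6}
$$
The same bound applies to the initial draws, with $d_0$ in place of $\nu$ and gap one.

**Lemma A.4 (Empirical score bound).** *Let $\ell>0$ and $\rho^2=W\ell(g_b^{-1}+v)/n$. With probability at least $1-3e^{-\ell}$,*
$$
\widehat T_{\theta\tilde\theta}\le-D/4+C(\epsilon^2+\rho^2).
$$

*Proof.* Write $\widehat T_{\theta\tilde\theta}=2\widehat{\mathcal M}_{\theta\tilde\theta}-(\widehat{\mathcal M}_{\theta\tilde\theta}+\widehat{\mathcal M}_{\tilde\theta\theta})$. Lemma A.1 gives
$$
\widehat T_{\theta\tilde\theta}\le\mathbb P_n\Xi+\mathbb P_n^0(2\beta f-\mathcal E_0),\qquad\Xi:=\mathbb E[2\mathsf Y-\mathsf E\mid X,R,S'].\tag{S7}
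$$
The right side involves $q$ only through bounded quantities.

*Martingale part.* Let $k\ge2$ be an integer. We have $\mathsf E^k\le(CW)^{k-1}\mathsf E$. By (S1) and Lemma A.2,
$$
|p(f-\gamma f')|^k\le(CW)^{k-1}\mathsf E .
$$
Under (R1), the last claim of Lemma A.2 gives the same bound for $|pg(U-R-\gamma U')|^k$. Under (R2), we instead use
$$
\mathbb E[|U-R-\gamma U'|^k\mid X]\le k!\,C^k,\qquad|pg|^k\le(CW)^{k-1}pg^2,\qquad pg^2\le Hp\Gamma_g^2\le CH\mathcal E .
$$
Set $\xi=\Xi-\mathbb E[\Xi\mid X]$. In both cases, Jensen's inequality gives a constant $C_1$ such that
$$
\mathbb E[|\xi|^k\mid X]\le k!\,(C_1W)^{k-1}v\,\mathcal E(X)\qquad(k\ge2).
$$
With $\lambda=1/(3C_1Wv)$, it follows that
$$
\mathbb E[e^{\lambda\xi}\mid X]\le1+\lambda v\,\mathcal E(X)\sum_{k\ge1}(3v)^{-k}\le e^{\lambda\mathcal E(X)/2}.
$$
By the sampling assumption and successive conditioning, $\exp[\lambda\sum_{t=1}^n\{\xi_t-\mathcal E(X_t)/2\}]$ has mean at most one. Markov's inequality gives, with probability at least $1-e^{-\ell}$,
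$$
\mathbb P_n\xi\le\tfrac12\mathbb P_n\mathcal E+3C_1Wv\ell/n .
$$

*Markov-chain and initial parts.* On this event, (S7) and $\mathcal E_0\ge0$ imply
$$
\widehat T_{\theta\tilde\theta}\le\mathbb P_nF+\mathbb P^0_nF_0+C\rho^2,
$$
where
$$
F=2p\{g\mu-(f-\gamma P_\pi f)\}-\mathcal E/2,\qquad F_0=2\beta f-\mathcal E_0/2 .
$$
Lemmas A.2 and A.3, together with $p\le W$, $\mathcal E\le CW$ and $\mathcal E_0\le C$, give
$$
|F|\le CW,\qquad\|F\|_{2,\nu}^2\le CW(D+\epsilon^2),\qquad|F_0|\le C,\qquad\|F_0\|_{2,d_0}^2\le CD .
$$
Lemma A.3 also gives $\mathbb E_\nu F+\mathbb E_{d_0}F_0\le-D/2+C(\epsilon\sqrt D+\epsilon^2)$. Applying (S6) to $F$ and $F_0$, we obtain, with total probability at least $1-3e^{-\ell}$,
$$
\widehat T_{\theta\tilde\theta}\le-D/2+C(\epsilon+\rho)\sqrt D+C(\epsilon^2+\rho^2).
$$
Young's inequality completes the proof. $\square$

### A.4 Finite-sample oracle inequalities

*Proof of Theorem 5.1.* If every $W_a$ is infinite, there is nothing to prove. Otherwise, let $\theta=(a,i)$ attain the two minima in the theorem. This player does not depend on the validation data. Take $W=W_a$ and $\ell=\log(3MK/\delta)$.

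By a union bound, Lemma A.4 holds for all $MK$ opponents with probability at least $1-\delta$. Work on this event, and let $D,h,u,m,\tau$ refer to the opponent $\widehat\theta$. Antisymmetry and the definition of $\widehat\theta$ give
$$
D/4-C(\epsilon^2+\rho^2)\le\widehat T_{\widehat\theta\theta}\le\max_{\tilde\theta}\widehat T_{\widehat\theta\tilde\theta}\le\max_{\tilde\theta}\widehat T_{\theta\tilde\theta}\le C(\epsilon^2+\rho^2).
$$
Therefore
$$
D\le C(\epsilon^2+\rho^2).\tag{S8}
$$

Since $s-u=1/2$, we have $1\le8s^2+8u^2$. Using $|h|\le\min(2,|\tau|)$ gives $ph^2\le8m\tau^2+32pu^2$. By the definition of $D$,
$$
\|h\|_{2,p\nu}^2\le32HD,\qquad\|h\|_{2,d_0}^2\le4HD .
$$
By (S5), $\|h\|_{2,d}\le\|h\|_{2,p\nu}+2\epsilon$. Moreover, $d\ge\beta d_0$ implies $\|U-Q^\pi\|_{2,d_0}\le\sqrt H\epsilon$. Since $\widehat Q=U-h$, the triangle inequality and (S8) bound both errors by $C\sqrt H(\epsilon+\rho)$. Restoring the scale $B$ proves the theorem. $\square$

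*Proof of Theorem 5.2.* The ratio selector uses neither the rewards nor $\eta$. We may therefore analyze it with $R\equiv0$ and $\eta=1/20$. Then (R1) holds, and the single candidate $0$ equals $Q^\pi$.

Let $p$ be the best ratio candidate and $q=\widehat w$. The preceding argument, with $W=\overline w$, gives (S8) with $\epsilon=\operatorname{Hel}(p\nu,d)$. Since $\min(q,W)=q$ and $(\sqrt p-\sqrt q)^2\le4(p+q)u^2$, we have $\operatorname{Hel}(p\nu,q\nu)^2\le4HD$. The triangle inequality finishes the proof. $\square$

## Appendix B. Proofs of the lower bounds

### B.1 Common construction

Take $B=1$. It suffices to prove the lower bound for each summand separately, truncated at one, because a sum of boundedly many terms is comparable to its largest term. We split $\log(MK/\delta)$ into $\log M$, $\log K$ and $\log(1/\delta)$, and ignore summands equal to zero.

In each family below, the hidden parameters are drawn uniformly. The libraries, $\nu$ and $d_0$ do not depend on them. If an error event has probability greater than $\delta$ under this prior, then it does so for some member of the family.

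**Validation process.** Draw $X_1\sim\nu$. At each later time, draw a fresh state from $\nu$ with probability $g_b$, and otherwise repeat the previous state. Given the states, draw the pairs $(R_t,S'_t)$ independently from the MDP. Then $P_b\phi=(1-g_b)\phi$ for mean-zero $\phi$, so (A1) holds.

The expected number of fresh draws is at most $N:=1+ng_b$. For $x\ge1$,
$$
\min(1,x/N)\ge\tfrac12\min\{1,x/(ng_b)\},
$$
so it suffices to prove the bounds with $N$ in place of $ng_b$.

**MDPs.** The families in Sections B.2 and B.3 have four kinds of states.

- A sink $\mathsf o$ is absorbing and has initial mass $1-\alpha$, where $0<\alpha\le1/2$.
- *Waiting states* carry the remaining initial mass $\alpha$. Each stays in place with probability $\gamma$ and moves to a gate with probability $\beta$.
- *Gates* lead in one or two steps to terminal states.
- *Terminal states* are absorbing and have reward $0$ or $\beta$, and hence value $0$ or $1$.

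All other rewards are zero. Put $\zeta=\gamma/(1+\gamma)\in[1/3,1/2]$. By (3), a waiting state $\mathsf a$ has $d(\mathsf a)=d_0(\mathsf a)/(1+\gamma)$. It contributes occupancy $\beta\zeta d_0(\mathsf a)$ to the gates that it enters directly. Its value is $\zeta$ times their mean value.

Let $\bar d$ be the occupancy obtained by spreading the mass $\alpha$ evenly over the waiting states. In both families, $\bar d$ is positive and does not depend on the hidden parameters. Our initial laws are at most twice the even one, so $d\le2\bar d$.

For a parameter $L\ge1$, let $\nu=\bar d/L$ on gates and $\nu=\bar d$ on waiting and terminal states. Put the remaining mass on $\mathsf o$. Then $w^\pi\le2L$ on gates and $w^\pi\le2$ elsewhere.

### B.2 Unvisited gates

This family gives part (ii) of Theorem 5.3, and the terms $\epsilon_w$, $\log K$ and $\log(1/\delta)$ in part (i).

Let $\omega\in\{0,1\}^k$ be hidden. For $j\in[k]$ and $i\in\{0,1\}$, the waiting state $\mathsf a_{j,i}$ enters the gate $\mathsf b_{j,i}$. This gate moves to the terminal state $\mathsf c_{j,i\oplus\omega_j}$, where $\oplus$ is addition modulo two. We use two versions.

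*Value version.* Let $d_0(\mathsf a_{j,i})=\alpha/(2k)$, and give $\mathsf c_{j,i}$ reward $\beta i$. Then $d=\bar d$ and $Q^\pi(\mathsf a_{j,0})=\gamma\zeta\omega_j$. The libraries consist of the $2^k$ possible functions $Q^\pi$ and the single ratio $\min(w^\pi,\overline w)$.

*Ratio version.* Let $d_0(\mathsf a_{j,i})=(1+i)\alpha/(3k)$, and set all rewards to zero. Then $d(\mathsf c_{j,0})=\gamma\zeta(1+\omega_j)\alpha/(3k)$. The libraries consist of the $Q$-function $0$ and the $2^k$ possible ratios $\min(w^\pi,\overline w)$. These ratios are positive and within a factor two of one another.

Given an estimator, define $\widehat\omega_j$ by rounding $\widehat Q(\mathsf a_{j,0})$, or $\{(\widehat w\nu)(\mathsf c_{j,0})\}^{1/2}$, to the nearer of its two possible true values. Since $\gamma\zeta\ge1/6$, each wrong bit contributes at least $c\alpha/k$ to the squared loss. If $Z$ is the fraction of wrong bits, the squared loss is thus at least $c\alpha Z$.

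The two gates with index $j$ have total $\nu$-mass $t\le\beta\alpha/(2kL)\le1/2$. No $X_1,\ldots,X_n$ falls in these gates with probability $(1-t)(1-g_bt)^{n-1}\ge e^{-2tN}$. On that event, $\omega_j$ is still uniform given the data. Hence
$$
\mathbb EZ\ge\tfrac12\exp\{-\beta\alpha N/(kL)\}.\tag{S9}
$$
If $\beta\alpha N/(kL)\le1/2$, then $\mathbb EZ>0.3$, and so $\Pr(Z\ge0.1)>0.2>\delta$. We make three choices of parameters.

1. Take $k=\lfloor\log_2K\rfloor$ in the value version and $k=\lfloor\log_2M\rfloor$ in the ratio version. Take $L=\overline w/2$ and $\alpha=\frac12\min\{1,HkL/N\}$. Both libraries contain the truth. With probability greater than $\delta$, the squared loss is at least $c\min(1,H\overline wk/N)$.

2. Take $k=1$, $L=\overline w/2$ and $\alpha=\frac12\min\{1,HL\log(1/\delta)/N\}$. Both libraries contain the truth. By (S9), $\Pr(Z=1)\ge\sqrt\delta/2>\delta$. On this event, the squared loss is at least $c\min\{1,H\overline w\log(1/\delta)/N\}$.

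3. Take $k=1$, $L=N$ and $\alpha=\frac12\min(1,H\epsilon_w^2)$. Truncation changes $w^\pi$ only on the gates. The best squared Hellinger error is therefore at most their occupancy, which is $\beta\zeta\alpha\le\epsilon_w^2$. With probability greater than $\delta$, the squared loss is at least $c\min(1,H\epsilon_w^2)$.

### B.3 Hidden labels

This family gives the terms $\epsilon_Q$ and $\log M$ in part (i), using two $Q$-candidates.

The hidden parameters are $\iota\in[J]$ and $\omega\in\{0,1\}$. Fix $\vartheta\in(0,1]$. For $i\in\{0,1\}$ and $x\in\{0,1\}^J$, there are waiting states $\mathsf a_i$, first-layer gates $\mathsf b^1_{i,x}$, second-layer gates $\mathsf b^2_{i,x}$, and terminal states $\mathsf c_i$ with reward $\beta i$. The transitions are as follows.

- On leaving $\mathsf a_i$, the process enters $\mathsf b^1_{i,x}$ with $x$ uniform.
- The gate $\mathsf b^1_{i,x}$ moves to $\mathsf b^2_{i\oplus x_\iota,x}$.
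- The gate $\mathsf b^2_{i,x}$ moves to $\mathsf c_{i\oplus x_\iota\oplus\omega}$ with probability $(1+\vartheta)/2$, and otherwise to the other terminal state.

The measure $\bar d$ is uniform on each layer, and gives the two layers total mass $\gamma\beta\alpha$. The values are
$$
Q^\pi(\mathsf b^2_{i,x})=\frac\gamma2\{1-\vartheta(-1)^{i+x_\iota+\omega}\},\qquad Q^\pi(\mathsf b^1_{i,x})=\frac{Q^\pi(\mathsf a_i)}{\zeta}=\frac{\gamma^2}2\{1-\vartheta(-1)^{i+\omega}\}.
$$
Thus $Q^\pi$ does not depend on $\iota$ outside the second layer. For each $\omega$, let the candidate $Q^{(\omega)}$ agree with $Q^\pi$ outside that layer. Its values on the second layer are specified below.

The two possible values at $\mathsf a_0$ differ by at least $\vartheta/12$, and we will have $d(\mathsf a_0)\ge\alpha/4$. Rounding $\widehat Q(\mathsf a_0)$ gives a guess $\widehat\omega$. A wrong guess implies squared loss at least $c\alpha\vartheta^2$.

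*Information bound.* Condition on the times of the fresh draws and on the drawn states with their strings $x$ erased. This information is independent of $(\iota,\omega)$. Let $T$ be the number of fresh draws that are gates. Their strings $x^1,\ldots,x^T$ are independent and uniform.

Put $y_l=x^l_\iota$ if the $l$th such gate is in the first layer, and $y_l=x^l_\iota\oplus\omega$ if it is in the second. The whole sample can be generated from $(x^l,y_l)_{l\le T}$ without knowing $(\iota,\omega)$.

Fix $\omega$ and average over $\iota$. Relative to the uniform law, $(x^l,y_l)_{l\le T}$ has density $J^{-1}\sum_{\iota}2^T\mathbf 1_{A_\iota}$, where $A_\iota$ is the event that all $T$ defining equations hold with index $\iota$. Under the uniform law, these events are independent and each has probability $2^{-T}$. The density therefore has variance at most $2^T/J$.

If $J\ge2^{T+2}$, each of the two laws is within total variation $1/4$ of the uniform law. They are then within $1/2$ of each other, and every guess errs with probability at least $1/4$. Hence
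$$
\Pr(\widehat\omega\ne\omega)\ge\tfrac14\Pr(T\le\log_2J-2).\tag{S10}
$$

*The term $\epsilon_Q$.* Take $\alpha=1/2$, $d_0(\mathsf a_0)=d_0(\mathsf a_1)=1/4$, $L=1$, $J=2^{n+2}$ and $\vartheta=\min(1,\sqrt H\epsilon_Q)$. The only ratio candidate is $w^\pi\equiv1$. Set $Q^{(\omega)}=\gamma/2$ on the second layer. Then $\|Q^{(\omega)}-Q^\pi\|_{2,d}^2\le\beta\vartheta^2\le\epsilon_Q^2$. Since $T\le n$, (S10) shows that the squared loss is at least $c\min(1,H\epsilon_Q^2)$ with probability at least $1/4$.

*The term $\log M$.* If $M<16$, then $\log M\le4\log K$, and Section B.2 suffices. Otherwise take
$$
k=\lfloor\log_2M\rfloor-3,\quad J=2^{k+2},\quad\vartheta=1,\quad L=\overline w/2,\quad\alpha=\tfrac14\min(1,HkL/N),
$$
and put $d_0(\mathsf a_0)=\alpha$. The ratio library consists of the $2J\le M$ possible functions $w^\pi$, all bounded by $\overline w$.

The second-layer gates with positive occupancy are the $\mathsf b^2_{x_\iota,x}$, and they all have value $\gamma\omega$. Setting $Q^{(\omega)}=\gamma\omega$ on the second layer therefore gives zero $L^2(d)$ error.

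Finally, $\mathbb ET\le N\beta\alpha/L\le k/4$, so $\Pr(T\le k)\ge3/4$. By (S10), with probability at least $3/16>\delta$, the squared loss is at least $c\min(1,H\overline w\log M/N)$. This completes the proof of parts (i) and (ii).

### B.4 Signed reward noise

For part (iii), let $k=\lfloor\log_2K\rfloor$. Take absorbing states $\mathsf c_1,\ldots,\mathsf c_k$ with $d_0(\mathsf c_j)=1/(2k)$ and $\nu(\mathsf c_j)=1/(2k\overline w)$. Put the remaining mass of both laws on a sink with reward zero. Then $d=d_0$ and $w^\pi\le\overline w$.

For hidden $\omega\in\{-1,1\}^k$, the reward at $\mathsf c_j$ takes values $\pm1$ and has mean $\beta\vartheta\omega_j$, where
$$
\vartheta=\tfrac14\min\big(1,H\sqrt{k\overline w/n}\big).
$$
Thus $Q^\pi(\mathsf c_j)=\vartheta\omega_j$. The libraries consist of $w^\pi$ and the $2^k$ possible functions $Q^\pi$.

For two parameters that differ in one coordinate, the KL divergence between the sample laws is
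$$
\frac{n}{2k\overline w}\,\beta\vartheta\log\frac{1+\beta\vartheta}{1-\beta\vartheta}\le\frac{2n\beta^2\vartheta^2}{k\overline w}\le\frac18 .
$$
By Pinsker's inequality, the sign of $\widehat Q(\mathsf c_j)$ is wrong with probability at least $3/8$ under the prior. As in Section B.2, at least a tenth of the signs are wrong with probability greater than $0.2$. The squared loss is then at least $\vartheta^2/20$. This completes the proof of Theorem 5.3. $\square$

### B.5 Proof of Proposition 3.1

Put $\alpha=H\epsilon^2\le1/2$. The states are an absorbing sink $\mathsf o$, a gate $\mathsf b$, and two deterministic two-cycles $\mathsf C_j=\{\mathsf c_{j,+},\mathsf c_{j,-}\}$ for $j\in\{0,1\}$. All rewards vanish, so $Q^\pi=0$. Let $d_0(\mathsf b)=\alpha$ and $d_0(\mathsf o)=1-\alpha$. In MDP $j$, the gate moves to a uniform state of $\mathsf C_j$.

Let $\nu$ give mass $1-\alpha$ to $\mathsf o$ and $\alpha/4$ to each cycle state. Let $w_j$ equal $1$ on $\mathsf o$, $2\gamma$ on $\mathsf C_j$, and zero elsewhere. In MDP $j$, the measure $w_j\nu$ agrees with $d$ except at $\mathsf b$, where $d(\mathsf b)=\beta\alpha=\epsilon^2$. Hence $\epsilon_w=\epsilon$.

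The data have the same law in both MDPs. So, for some $j$, the rule selects $w_{1-j}$ in MDP $j$ with probability at least $1/2$. For this $j$, define $Q_1(\mathsf c_{1-j,\pm})=\pm1$ and $Q_2(\mathsf o)=H\epsilon/2$, with both functions zero elsewhere. Then $\|Q_1-Q^\pi\|_{2,d}=0$.

Under the measure $w_{1-j}\nu$, the quantities $A_i=\langle Q_i,(I-\gamma P_\pi)Q_i\rangle$ satisfy
$$
A_1=\gamma(1+\gamma)\alpha\ge3\alpha/4,\qquad A_2=(1-\alpha)\alpha/4,
$$
and the cross terms vanish. The criterion (4) for $Q_i$ is therefore $3A_i/4$, attained at the zero comparator. It selects $Q_2$, whose error is $\sqrt{1-\alpha}\,H\epsilon/2\ge H\epsilon/4$. $\square$
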